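# Polynomial-Time Memorization at the Counting Bound for Threshold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that reads $d$-dimensional inputs through $K\ll d$ threshold units can store at most about $\log_2K$ binary labels per weight. This counting bound dates from 1989, and replica calculations predict that some networks attain it. To our knowledge, efficient algorithms have stored only a bounded number of labels per weight in this regime. In this paper, we close the gap, including the leading constant. For Gaussian or Boolean random inputs and large $K\le d^c$, a polynomial-time algorithm fits *every* labeling of $(1-\varepsilon)Kd\log_2K$ points with two hidden threshold layers of width $K$. Only the first layer is trained. Our first technical result shows that a Gaussian step on the weights can give each training point its own volatility matrix, subject to one quadratic budget. Our second result bounds the budget used by a Schrödinger bridge to a parity constraint. We find that parities of log-uniform length spend the budget evenly over all scales, which yields the sharp constant.

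## 1 INTRODUCTION

Storage capacity, the number of random labels that a model can fit, is one of the oldest measures of the power of a neural network. For one threshold unit the picture is complete: the capacity is two labels per weight (Cover, 1965), and linear programming attains it. For $K$ threshold units followed by a fixed Boolean function, Mitchison and Durbin (1989) proved an upper bound of about $\log_2K$ labels per weight. Statistical physics predicts that this bound is attained when the Boolean function is parity (Barkai et al., 1990; Monasson and Zecchina, 1995). However, such predictions concern only the existence of weights. The construction of Baum (1988) and its descendants solve about one linear equation per weight, and so store $O(Kd)$ labels. The question is whether the remaining factor $\log K$ is available to an efficient algorithm.

The logarithm comes from precision. The angular position of a hyperplane matters at every scale from $1$ down to roughly $1/K$, and each dyadic scale carries $d$ bits. To reach the counting bound, an algorithm has to use almost all of these bits. This suggests building the weights by a random walk whose volatility is controlled at every scale, and choosing the upper layers so that different training points need different scales. We show that this can be done with no loss in the leading constant.

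**Main Contributions.**

- We give a polynomial-time algorithm that stores $(1-\varepsilon)\log_2K$ labels per weight, which is optimal. The labels may depend arbitrarily on the inputs, and $K$ may grow polynomially with $d$ (Theorem 4.1).
- We prove a realization theorem for the preactivations of a linear layer. It holds simultaneously for all families of targets that satisfy a volatility budget (Proposition 5.1 and Theorem 5.2).
- We bound the total volatility cost of parity constraints with geometrically spaced lengths, uniformly in time (Theorem 6.1).
- As an application, ReLU networks with two hidden layers and $N$ parameters efficiently memorize $\Omega(N\log N)$ random points, although almost all parameters lie in the first layer (Section 7).

## 2 RELATED WORK

**Storage capacity of multilayer networks.** The counting bound is due to Mitchison and Durbin (1989); see also Baum and Haussler (1989). Barkai et al. (1990) and Monasson and Zecchina (1995) analyze tree-structured machines by the replica method, and Stojnic (2023) gives rigorous upper bounds for the tree committee machine. For other activations, Nishiyama and Ohzeki (2024) observe that gradient descent stops well below the predicted capacity. None of these works gives an efficient algorithm with a guarantee near capacity.

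**Constructive memorization.** Baum (1988), Yun et al. (2019), Bubeck et al. (2020) and Vershynin (2020) memorize $n$ points with a number of weights that is linear or nearly linear in $n$. Superlinear storage is known for specially designed inputs (Maass, 1994), and for networks that keep a table of the labels in their later layers (Sakurai, 1993; Vardi et al., 2022). Neither mechanism applies here, since our inputs are random and the later layers have only $O(K^2)=o(d)$ weights. We use Baum's construction to repair a small set of errors.

**Stochastic control for perceptrons.** El Alaoui and Sellke (2022) introduced incremental message passing for the negative perceptron. The works closest to Section 5 are Montanari and Zhou (2024) and Huang, Sellke and Sun (2026). They describe efficiently attainable projections of a Gaussian point cloud by control problems, and our quadratic volatility budget is theirs. They take the dimension of the projection to be fixed. We give a different proof that allows growing dimension, Boolean inputs and data-dependent targets. It combines a random walk guided by semidefinite programs, as in Bansal (2010), with an observation of Subag (2021): bulk spectral estimates are strong enough for a union bound over all states of an algorithm.

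**Schrödinger bridges and martingales.** The identities of Section 3 are standard (Föllmer, 1985; Lehec, 2013; Eldan and Mikulincer, 2020). Adding a multiple of the drift to a Schrödinger bridge also produces the Schrödinger–Bass bridge (Hasenbichler et al., 2026). There the multiple is constant, whereas here it is $1-t$ and the drift cancels.

**Multiscale algorithms.** Kim and Roche (1998) correct perceptron constraints in stages. Addario-Berry and Maillard (2020) show that the allocation of variance across scales decides whether a continuous random energy model can be optimized efficiently. Choosing a distribution of parity lengths to keep an algorithm supplied at every stage is reminiscent of LT codes (Luby, 2002).

## 3 THE SCHRÖDINGER BRIDGE AS A MARTINGALE

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The letters $C,c$ denote positive absolute constants, $\log$ is the natural logarithm, and $\operatorname{sgn}(0)=1$.

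Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. A Borel set $\mathcal A$ is a *target* if $\gamma(\mathcal A)\ge1/2$ and $\gamma(\cdot\mid\mathcal A)$ has mean zero. For $t\in[0,1)$ and $g\sim\gamma$, put

$$p_t(z)=\mathbb P(z+\sqrt{1-t}\,g\in\mathcal A),\qquad v(t,z)=\nabla\log p_t(z),\qquad \Gamma(t,z)=I+(1-t)\nabla^2\log p_t(z).$$

The matrix $\Gamma(t,z)$ is the covariance of $g$ given $z+\sqrt{1-t}\,g\in\mathcal A$, so it is positive semidefinite.

Let $Y$ be Brownian motion started at $0$ and conditioned on $Y_1\in\mathcal A$. This is the Schrödinger bridge from $\delta_0$ to $\gamma(\cdot\mid\mathcal A)$. Write $v_t=v(t,Y_t)$ and $\Gamma_t=\Gamma(t,Y_t)$. There is a Brownian motion $\beta$ in the filtration $(\mathcal F_t)$ of $Y$ such that

$$dY_t=v_t\,dt+d\beta_t,\qquad dv_t=\frac{\Gamma_t-I}{1-t}\,d\beta_t,\qquad v_0=0.$$

The drift can be exchanged for volatility:

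$$\boxed{Z_t:=Y_t+(1-t)v_t=\mathbb E[Y_1\mid\mathcal F_t]=\int_0^t\Gamma_r\,d\beta_r,\qquad (1-t)\Gamma_t=\operatorname{Cov}(Y_1\mid\mathcal F_t).}\tag{1}$$

The relative entropy $\mathcal I(t)=\mathrm{KL}(\operatorname{Law}Y_t\,\|\,\mathcal N(0,tI))$ equals $\frac12\int_0^t\mathbb E|v_r|^2dr$. By Itô's isometry,

$$\mathbb E\|\Gamma_t-I\|_F^2=2(1-t)^2\,\mathcal I''(t).\tag{2}$$

If $\gamma(\mathcal A)=1/2$, the integral of (2) with respect to $\log(1/\sqrt{1-t})$ is $\mathcal I(1)=\log2$. Thus every balanced constraint has the same total cost. The shape of $\mathcal A$ determines the scales at which this cost is paid.

## 4 PROPOSED MULTISCALE PARITY NETWORK

Let $\mathcal T(d,K)$ be the class of threshold networks with two hidden layers of width $K$:

$$f(x)=\operatorname{sgn}\Big(b''+a^\top\operatorname{sgn}\big(b'+W'\operatorname{sgn}(b+W^\top x)\big)\Big),\qquad W\in\mathbb R^{d\times K},\quad W'\in\mathbb R^{K\times K}.$$

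When $K=o(d)$, such a network has $(1+o(1))Kd$ parameters. The inputs $x_1,\dots,x_n$ are the rows of an $n\times d$ matrix $X$ with i.i.d. entries, either standard Gaussian or uniform on $\{\pm1\}$.

Fix a spacing $\eta\in(0,1)$. We divide the first layer into three groups.

- **Address units.** There are $q=\lceil3\log_2K\rceil$ of them. They output the signs of the first $q$ coordinates of $x$, read as a binary integer.
- **Storage units.** There are $D=K-q-2$ of them, trained as in Section 5.
- **Repair units.** The last two units correct the remaining errors.

Set

$$m_1=\lceil\log^6K\rceil,\qquad m_{r+1}=\lceil e^\eta m_r\rceil,\qquad M=\max\{r:m_r\le K/\log K\}.$$

For each $r\le M$, choose $k_r=\lfloor D/m_r\rfloor$ disjoint *blocks* of $m_r$ storage units. Blocks of different sizes may overlap. Partition the $2^q$ addresses into intervals, one per block, so that a block of size $m_r$ gets an interval whose length is within $1$ of $2^q/(Mk_r)$.

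On input $x$, the address selects a block, and the intended output is the product of the signs in that block. Appendix A.4 implements this rule on typical sign patterns with $o(K)$ units in the second layer.

**Optimal storage.** Running times are counted in real arithmetic. Gaussian sampling, elementary functions, the normal distribution function $\Phi$ and diagonalization of symmetric matrices are treated as primitives.

**Theorem 4.1 (Memorization at the counting bound).** *There is an absolute constant $c\in(0,1/2)$ such that, for every $\varepsilon\in(0,1)$, there are $K_0$ and a randomized algorithm with the following property. Let $K_0\le K\le d^c$ and*

$$n=\lfloor(1-\varepsilon)Kd\log_2K\rfloor.$$

*With probability at least $1-e^{-\sqrt d}$ over $X$, the following holds for every $y\in\{\pm1\}^n$. The algorithm runs in time polynomial in $d$ and, with probability at least $1/2$, returns $f\in\mathcal T(d,K)$ with $f(x_i)=y_i$ for all $i$.*

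*The first layer of $f$ has no biases, and all weights above it depend only on $K$ and $\varepsilon$.*

Success can be checked, so repetition makes failure arbitrarily unlikely. By the last sentence, the network lies in the model of Mitchison and Durbin. Their counting argument gives the matching converse.

**Proposition 4.2 (Counting bound).** *If $K_0(\varepsilon)\le K\le\sqrt d$ and $n=\lceil(1+\varepsilon)Kd\log_2K\rceil$, then $\mathcal T(d,K)$ realizes at most a fraction $2^{-\varepsilon Kd}$ of the labelings of any $n$ points.*

Both statements are proved in Appendix A.4, using the results of the next two sections.

## 5 A VOLATILITY-CONTROLLED WALK ON THE WEIGHTS

We want the $D$ preactivations of each training point to follow their own copy of the martingale (1). Put $V_i=I_D\otimes x_i/\sqrt d\in\mathbb R^{Dd\times D}$. If $w\in\mathbb R^{Dd}$ stacks the columns of $\sqrt d\,W$, then $V_i^\top w=W^\top x_i$. A Gaussian step on $w$ with covariance $Q$ therefore gives point $i$ the covariance $V_i^\top QV_i$.

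**Proposition 5.1 (Prescribed covariances).** *Let $P\ge D\ge2$, $d\ge P^C$ and $d\le n\le D^2d$. There is an explicit $L\le P^C$ such that the following holds with probability at least $1-3e^{-d}$. We have $\|X\|\le C\sqrt n$, and for all symmetric $D\times D$ matrices $\Gamma_1,\dots,\Gamma_n$ satisfying*

$$\max_i\|\Gamma_i\|\le P,\qquad\boxed{\sum_{i=1}^n(\Gamma_i-I)^2\preceq dI,}\tag{3}$$

*there is $Q$ with $0\preceq Q\preceq LI$ and $\frac1n\sum_i\|V_i^\top QV_i-\Gamma_i^2\|_*\le1/P$.*

Given targets $\mathcal A_1,\dots,\mathcal A_n$, let $v^i,\Gamma^i,Y^i$ be the corresponding objects of Section 3. For $\Lambda\ge1$, let $\bar\Gamma^i(t,z)$ equal $\Gamma^i(t,z)$ if its norm is at most $\Lambda$, and $I$ otherwise.

> **Algorithm 1. Volatility-controlled walk**
>
> **Parameters:** terminal gap $s$, truncation level $\Lambda$, number of steps $J$, accuracy $P$.
>
> Set $h=(1-s)/J$, $w=0$, and $\hat Y_0^i=0$ for all $i$. For $j=0,\dots,J-1$:
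>
> 1. Set $\hat\Gamma^i_j=\bar\Gamma^i(jh,\hat Y^i_j)$.
> 2. If these matrices satisfy (3), find $0\preceq Q\preceq LI$ with $\frac1n\sum_i\|V_i^\top QV_i-(\hat\Gamma_j^i)^2\|_*\le2/P$. Otherwise set $Q=0$.
> 3. Draw independent $u_j\sim\mathcal N(0,Q)$ and $g^1,\dots,g^n\sim\gamma$. Set
> $$\xi^i_{j+1}=(V_i^\top QV_i+I/P)^{-1/2}\big(V_i^\top u_j+g^i/\sqrt P\big).$$
> 4. Update $w\leftarrow w+\sqrt h\,u_j$ and $\hat Y^i_{j+1}=\hat Y^i_j+h\,v^i(jh,\hat Y^i_j)+\sqrt h\,\xi^i_{j+1}$.
>
> **Return** the matrix $W$ corresponding to $w$.

Step 2 minimizes a convex function to accuracy $1/P$. Its Lipschitz constant and the diameter of its domain are polynomial in $d$ and $P$, so projected subgradient descent does this in polynomial time.

**Theorem 5.2 (Realization).** *Let $D\ge2$, $d\ge D^C$ and $d\le n\le D^2d$. One can take $1/s,\Lambda,J,P$ to be fixed powers of $D$ so that the following holds with probability at least $1-3e^{-d}$ over $X$. For all targets satisfying*

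$$\sum_{i=1}^n\mathbb E(\Gamma^i_t-I)^2\preceq(1-1/D)\,dI\qquad\text{for all }t\in[0,1),\tag{4}$$

*each vector $W^\top x_i$ produced by Algorithm 1 can be coupled with $Y^i_1\sim\gamma(\cdot\mid\mathcal A_i)$ so that*

$$\frac1n\sum_{i=1}^n\mathbb P\big(|W^\top x_i-Y^i_1|>D^{-5}\big)\le D^{-5}.$$

The proofs are in Appendices A.1 and A.2.

## 6 THE PARITY CASE

For $S\subseteq\{1,\dots,D\}$ with $|S|=m\ge3$ and $y\in\{\pm1\}$, consider the target

$$\mathcal A_{S,y}=\Big\{z:\prod_{k\in S}\operatorname{sgn}z_k=y\Big\},\qquad p_t(z)=\frac12+\frac y2\prod_{k\in S}\Big(2\Phi\Big(\frac{z_k}{\sqrt{1-t}}\Big)-1\Big).\tag{5}$$

This formula makes $v$ and $\Gamma$ computable in polynomial time.

The target is invariant under permutations of $S$ and under flipping the signs of any two coordinates in $S$. Flipping one such coordinate exchanges the two labels. Consequently, with $\Pi_S$ the coordinate projection onto $S$,

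$$\mathbb E(\Gamma_t-I)^2=\frac{b_m(t)}m\,\Pi_S,\tag{6}$$

where $b_m(t)=\mathbb E\|\Gamma_t-I\|_F^2$ does not depend on $y$.

Informally, a parity of length $m$ is decided when $\sqrt{1-t}\approx1/m$, since only a few of its signs are then still uncertain. Mixing lengths should therefore spread the cost over time. The next result makes this precise.

**Theorem 6.1 (Flat cost profile).** *For $\eta\in(0,1)$ there is $m_*(\eta)$ such that every integer sequence with $m_1\ge m_*(\eta)$ and $m_{r+1}\ge e^\eta m_r$ satisfies*

$$\boxed{\sup_{0\le t<1}\ \sum_rb_{m_r}(t)\le(1+9\eta)\frac{\log2}{\eta}.}$$

Appendix A.3 contains the proof. Our network has $M\approx(\log K)/\eta$ lengths. At any time, the average cost of a point is thus at most about $1/\log_2K$, shared evenly among the storage units. Condition (4) then allows about $Kd\log_2K$ points.

## 7 APPLICATIONS

**Shattering random points.** Theorem 4.1 holds for all labelings at once. Together with Proposition 4.2, it shows that for $K\to\infty$ with $K\le d^c$, the class $\mathcal T(d,K)$ shatters a random set whose size is $1-o(1)$ times its VC dimension. Neither designing the inputs nor allowing unlimited computation improves the leading term.

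**ReLU networks.** On a finite set, a threshold unit is an affine function of the difference of two ReLU units. Take $K=\lfloor d^c\rfloor$. We obtain a ReLU classifier with two hidden layers of width $2K$ and $N=\Theta(Kd)$ parameters that fits any labeling of $\Omega(N\log N)$ random inputs, and it is found in polynomial time. The order is optimal, because ReLU networks of fixed depth have VC dimension $O(N\log N)$ (Bartlett et al., 2019).

## 8 CONCLUSION

We showed that threshold networks with two hidden layers attain the counting bound in polynomial time. The algorithm turns a Schrödinger bridge for each training point into a volatility requirement, and the architecture spreads these requirements over all scales of the first-layer weights. The exponent $c$ and the degree of the running time have not been optimized. Our results do not determine the algorithmic capacity of the committee machine or of the plain parity machine, and they make no claim about gradient descent.

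## A PROOFS OF THE MAIN RESULTS

### A.1 Proof for Proposition 5.1

In this proof, $a\lesssim b$ means $a\le P^Cb$. Let $\mathcal X=\{\|X\|\le C\sqrt n\}$. This event has probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5), and on it $\|\sum_iV_iV_i^\top\|=\|X\|^2/d\lesssim1$.

For a family $A=(A_i)$ of symmetric $D\times D$ matrices with $\|A_i\|\le1$, define

$$H_A=\sum_iV_iA_iV_i^\top,\qquad\operatorname{val}(A)=\max_{(\Gamma_i)\text{ satisfying }(3)}\ \sum_i\operatorname{tr}(A_i\Gamma_i^2)\le nDP^2.$$

Note that $\operatorname{val}(A)$ does not depend on $X$. Write $H_+$ and $H_-$ for the positive and negative parts of a symmetric matrix $H$. We will find $\delta=P^{-C}$ such that, with the stated probability, all $A$ satisfy

$$\operatorname{val}(A)\ge d/P\quad\Longrightarrow\quad\operatorname{tr}(H_A)_+\ge\delta d/4.\tag{7}$$

This suffices. Indeed, with $L=4nDP^2/(\delta d)$, the minimax theorem and (7) give

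$$\min_{0\preceq Q\preceq LI}\sum_i\|\Gamma_i^2-V_i^\top QV_i\|_*=\max_A\Big\{\sum_i\operatorname{tr}(A_i\Gamma_i^2)-L\operatorname{tr}(H_A)_+\Big\}\le\frac dP\le\frac nP.$$

**Part 1: one fixed family.** Fix $A$ with $\operatorname{val}(A)\ge d/(2P)$ and write $H=H_A$. We show that

$$\mathbb P\big(X\in\mathcal X,\ \operatorname{tr}H_+\ge\delta d\big)\ge1/2.\tag{8}$$

Put $\lambda=1/(4PD)$ and let $\delta\le\lambda^2$. In this part the implicit constants do not depend on $\delta$.

View a $Dd\times Dd$ matrix $U$ as a $D\times D$ array of blocks $U_{kl}$, and set $\tau(U)_{kl}=\operatorname{tr}(U_{kl})/d$. The singular value decomposition and Cauchy–Schwarz give, on $\mathcal X$,

$$\|\tau(U)\|\le\|U\|_*/d,\qquad\sum_i\|V_i^\top UV_i\|\lesssim\|U\|_*.\tag{9}$$

Let $R=(\lambda+\mathrm i\sqrt\delta-H)^{-1}$, and let $R^{(i)}$ be the same resolvent with the $i$th term of $H$ removed. Both have norm at most $\delta^{-1/2}$. Put $\tilde T_i=V_i^\top RV_i$, $G_i=V_i^\top R^{(i)}V_i$ and $\tilde G=\tau(R)$. The resolvent identity gives

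$$\tilde T_i=G_i+G_iA_i\tilde T_i.$$

Given the other rows of $X$, the entry $(G_i)_{kl}=x_i^\top R^{(i)}_{kl}x_i/d$ has mean $\tau(R^{(i)})_{kl}$ and variance at most $C/(\delta d)$. Moreover, $R-R^{(i)}$ has rank at most $D$. Hence $\mathbb E\|G_i-\tilde G\|\lesssim(\delta d)^{-1/2}$. By Markov's inequality, with probability at least $1/2$ we have $X\in\mathcal X$ and

$$\frac1n\sum_i\|\tilde T_i-\tilde G-\tilde GA_i\tilde T_i\|\lesssim\frac1{\delta\sqrt d}.\tag{10}$$

Work on this event and suppose, for a contradiction, that $\operatorname{tr}H_+<\delta d$. Let $R_0=(\lambda+H_-)^{-1}$. At an eigenvalue $e$ of $H$, the eigenvalue of $R-R_0$ has modulus at most $2(e_++\sqrt\delta)/\lambda^2$ if $e\le\lambda/2$, and at most $4e/(\lambda\sqrt\delta)$ otherwise. Therefore $\|R-R_0\|_*\lesssim\sqrt\delta\,d$.

Set $G=\tau(R_0)\succ0$ and $T_i=V_i^\top R_0V_i\succeq0$. These matrices are real and symmetric, and $\|G\|,\|G^{-1}\|,\|T_i\|\lesssim1$. By (9) and (10), the errors $E_i=T_i-G-GA_iT_i$ satisfy

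$$\frac1n\sum_i\|E_i\|\lesssim\sqrt\delta+\frac1{\delta\sqrt d}.\tag{11}$$

Applying $\tau$ to the identity $R_0(\lambda-H)=I-R_0H_+$ gives

$$\lambda G-\frac1d\sum_iT_iA_i=I-\tau(R_0H_+).$$

Multiplying by $G^{-1}$ and taking traces, we obtain

$$\sum_i\operatorname{tr}(G^{-1}T_iA_i)\le d\big(\lambda D-\operatorname{tr}G^{-1}+P^C\delta\big).\tag{12}$$

Now let $(\Gamma_i)$ satisfy (3), and put $B_i=\Gamma_i-I$. We claim that

$$\operatorname{tr}(A_i\Gamma_i^2)-\operatorname{tr}(G^{-1}B_i^2)\le\operatorname{tr}(G^{-1}T_iA_i)+P^C\|E_i\|.\tag{13}$$

If $\|G^{-1}E_i\|>1/2$, this holds because all three traces are $\lesssim1$ in absolute value. Otherwise let $N_i=G^{-1}-A_i$, so that $N_iT_i=I+G^{-1}E_i$. Then $T_i$ is invertible. The symmetric matrix $T_i^{1/2}N_iT_i^{1/2}$ is similar to $N_iT_i$, so its eigenvalues are at least $1/2$. It follows that $N_i\succ0$ and $\|N_i^{-1}-T_i\|\lesssim\|E_i\|$. Completing the square, the left side of (13) equals

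$$\operatorname{tr}A_i+2\operatorname{tr}(A_iB_i)-\operatorname{tr}(B_iN_iB_i)\le\operatorname{tr}A_i+\operatorname{tr}(A_iN_i^{-1}A_i)=\operatorname{tr}(G^{-1}N_i^{-1}A_i).$$

This proves (13).

The budget (3) gives $\sum_i\operatorname{tr}(G^{-1}B_i^2)\le d\operatorname{tr}G^{-1}$. Summing (13) and using (11) and (12), the terms $d\operatorname{tr}G^{-1}$ cancel and

$$\operatorname{val}(A)\le\frac d{4P}+P^C\Big(\sqrt\delta+\frac1{\delta\sqrt d}\Big)d.$$

Take $1/\delta$ to be a large power of $P$, and then $d$ at least a larger power. The right side is then below $d/(2P)$, a contradiction. This proves (8).

**Part 2: all families.** For $X,X'\in\mathcal X$,

$$\|H_A(X)-H_A(X')\|_*\le\sqrt{Dd}\,\|H_A(X)-H_A(X')\|_F\lesssim\|X-X'\|_F,$$

and $H\mapsto\operatorname{tr}H_+$ is $1$-Lipschitz in the nuclear norm.

Consider any set of matrices with probability at least $1/2$. The probability that $X$ is at Frobenius distance more than $r$ from it is at most $e^{-r^2/2}$ for Gaussian entries. For Boolean entries it is at most $2e^{-cr^4/(nd)}$, by concentration in Hamming distance (Ledoux, 2001). Apply this to the set in (8), with $r=\delta d/P^C$. For each $A$ with $\operatorname{val}(A)\ge d/(2P)$, we get

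$$\mathbb P\big(X\in\mathcal X,\ \operatorname{tr}(H_A)_+<\delta d/2\big)\le2\exp(-d^2/P^C).$$

On $\mathcal X$, both $\operatorname{val}(A)$ and $\operatorname{tr}(H_A)_+$ are $P^Cd$-Lipschitz in $A$ for the norm $\max_i\|A_i\|$. A net of mesh $\delta/P^C$ has at most $\exp(P^Cd)$ elements. When $d$ exceeds a sufficiently large power of $P$, the union bound over this net costs at most $e^{-d}$. Passing from $A$ to its nearest net point proves (7). $\square$

### A.2 Proof for Theorem 5.2

We first treat a single target, with the recursion for $\hat Y_j$ driven by i.i.d. $\xi_j\sim\gamma$.

**Lemma A.1 (Discretization).** *One can take $1/s,\Lambda,J$ to be fixed powers of $D$ so that, for every target:*

1. *$\mathbb E(\hat\Gamma_j-I)^2\preceq\mathbb E(\Gamma_{jh}-I)^2+D^{-6}I$ for all $j<J$.*
2. *The vector $\hat Z=\sqrt h\sum_{j<J}\hat\Gamma_j\xi_{j+1}$ can be coupled with $Y_1$ so that $\mathbb P(|\hat Z-Y_1|>D^{-6})\le D^{-6}$.*

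*Proof.* The law of $Y$ has density at most $2$ with respect to Wiener measure. Hence $\mathbb E|Y_1-Y_t|^p\le C(D(1-t))^{p/2}$ for $2\le p\le8$. By (1) and Jensen's inequality,

$$\mathbb E(\operatorname{tr}\Gamma_t)^4\le CD^4,\qquad\mathbb E|v_{1-s}|^2\le2D/s,\qquad\mathbb E|Y_1-Z_{1-s}|^2\le2Ds.$$

The first bound gives $\mathbb E\|\Gamma_t-\bar\Gamma_t\|_F^2\le CD^5/\Lambda^2$, where $\bar\Gamma_t=\bar\Gamma(t,Y_t)$.

Let $\underline t=h\lfloor t/h\rfloor$. All integrals below are over $[0,1-s]$. By orthogonality of increments, any square-integrable martingale $U$ satisfies

$$\int\mathbb E|U_t-U_{\underline t}|^2dt\le h\,\mathbb E|U_{1-s}|^2.\tag{14}$$

We apply (14) to $v_t$, to $Z_t$, and to $\Theta_t=\mathbb E[Y_1Y_1^\top\mid\mathcal F_t]$. Cauchy–Schwarz gives

$$\mathbb E\|Z_tZ_t^\top-Z_{\underline t}Z_{\underline t}^\top\|_F^2\le\big(\mathbb E|Z_t-Z_{\underline t}|^2\big)^{1/2}\big(\mathbb E(|Z_t|+|Z_{\underline t}|)^6\big)^{1/2}.$$

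Since $\Gamma_t=(\Theta_t-Z_tZ_t^\top)/(1-t)$, we obtain

$$\int\mathbb E\|\Gamma_t-\Gamma_{\underline t}\|_F^2\,dt\le(D/s)^C\sqrt h,\qquad\int\mathbb E|v_t-v_{\underline t}|^2dt\le2hD/s.$$

For a discrete path $z=(z_j)$, define

$$\Psi(z)=\sum_{j<J}\bar\Gamma(jh,z_j)\big(z_{j+1}-z_j-h\,v(jh,z_j)\big).$$

Then $\Psi(\hat Y)=\hat Z$. On the skeleton $Y^h=(Y_{jh})_j$ of the bridge,

$$\Psi(Y^h)=\int\bar\Gamma_{\underline t}\,d\beta_t+\int\bar\Gamma_{\underline t}(v_t-v_{\underline t})\,dt.$$

Comparison with (1) yields

$$\mathbb E|\Psi(Y^h)-Y_1|^2\le C\big(Ds+D^5/\Lambda^2+(D/s)^C\sqrt h+\Lambda^2hD/s\big).\tag{15}$$

Brownian motion with an adapted drift $a_t$ has relative entropy at most $\frac12\mathbb E\int|a_t|^2dt$ with respect to Wiener measure (Lehec, 2013). Apply this on each grid interval with $a_t=v_t-v_{\underline t}$. The chain rule gives $\mathrm{KL}(\operatorname{Law}Y^h\,\|\operatorname{Law}\hat Y)\le hD/s$. By Pinsker's inequality, the total variation distance is at most $\sqrt{hD/s}$.

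Choose $s$, then $\Lambda$, then $J$, so that (15) is at most $D^{-18}/2$ and this distance is at most $D^{-6}/(2\Lambda^2)$. The first claim follows because $(\bar\Gamma-I)^2\preceq(\Gamma-I)^2$ and $(\bar\Gamma-I)^2\preceq\Lambda^2I$. The second follows from a maximal coupling and Markov's inequality. $\square$

Take $P=\max(\Lambda,J,D^{30})$ and fix $X$ in the event of Proposition 5.1. All remaining probabilities refer to the randomness of the algorithm.

Given the entire past, the vector $(\xi^i_{j+1})_{i\le n}$ is centered Gaussian. Its covariance $\Xi$ has diagonal blocks $\Xi_{ii}=I$, and

$$\|\Xi\|\le1+PL\Big\|\sum_iV_iV_i^\top\Big\|\le P^C.$$

In particular, for each $i$ the sequence $(\xi^i_j)_j$ is i.i.d. standard Gaussian, and Lemma A.1 applies to it.

**Part 1: the budget is respected.** By (4), Lemma A.1 and $n\le D^2d$,

$$\sum_i\mathbb E(\hat\Gamma^i_j-I)^2\preceq\Big(1-\frac1{2D}\Big)dI.$$

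Fix $j$ and a matrix entry, and let $F_i$ be that entry of $(\hat\Gamma^i_j-I)^2$. Then $|F_i|\le\Lambda^2$. The conditional expectation of $F_i$ after $l$ steps is a function of $\xi^i_1,\dots,\xi^i_l$ alone.

The maximal correlation between two jointly Gaussian standard vectors is the operator norm of their cross-covariance (Kolmogorov and Rozanov, 1960). Each increment of the Doob martingale of $\sum_iF_i$ therefore has conditional variance at most

$$\Lambda^4\sum_{i,i'}\|\Xi_{ii'}\|\le\Lambda^4n\|\Xi\|_F\le\Lambda^4n\sqrt{nD\|\Xi\|}\le P^Cd^{3/2}.$$

Apply Chebyshev's inequality with deviation $d/(2D^2)$, and take a union bound over entries and steps. Condition (3) holds at every step, except with probability $P^C/\sqrt d\le D^{-6}/2$.

**Part 2: the preactivations track the martingales.** Consider a step at which (3) holds, and put $C_i=V_i^\top QV_i$. The tracking error

$$V_i^\top u_j-\hat\Gamma^i_j\xi^i_{j+1}=\big((C_i+I/P)^{1/2}-\hat\Gamma^i_j\big)\xi^i_{j+1}-g^i/\sqrt P$$

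has conditional mean zero. For positive semidefinite matrices, $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ (Powers and Størmer, 1970). So the conditional second moment of the error is at most

$$2\|C_i-(\hat\Gamma^i_j)^2\|_*+4D/P,$$

whose average over $i$ is at most $6D/P$.

Let $\Delta_i$ be $\sqrt h$ times the sum of these errors over the steps at which (3) holds. Orthogonality of martingale increments gives $\frac1n\sum_i\mathbb E|\Delta_i|^2\le6D/P$. Hence

$$\frac1n\sum_i\mathbb P(|\Delta_i|>D^{-6})\le D^{-6}/2.$$

If (3) holds at every step, then $W^\top x_i=\hat Z^i+\Delta_i$. Combining this with Part 1 and Lemma A.1, and using $2D^{-6}\le D^{-5}$, proves the theorem. $\square$

### A.3 Proof for Theorem 6.1

Under $\mathcal N(0,tI)$, the product in (5) is symmetrically distributed. The even part of $(1+u)\log(1+u)$ is $\sum_{j\ge1}\omega_ju^{2j}$, where $\omega_j=1/(2j(2j-1))$ and $\sum_j\omega_j=\log2$. Since $Y_t$ has density $2p_t$ with respect to $\mathcal N(0,tI)$, its relative entropy is

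$$\mathcal I(t)=\sum_{j\ge1}\omega_j\,a_j(t)^m,\qquad a_j(t)=\mathbb E\,(2\Phi(U)-1)^{2j},\quad U\sim\mathcal N\Big(0,\frac t{1-t}\Big).$$

On any interval $[0,t_0]$ with $t_0<1$, the derivatives $a_j'$ and $a_j''$ are bounded uniformly in $j$. To see this, use a smooth cutoff to split the integrand into a part supported in $|u|\le2$ and a part supported in $|u|\ge1$.

- The first part has four derivatives bounded uniformly in $j$, because $2\Phi(2)-1<1$. The heat equation then bounds the first two derivatives of its expectation in the variance.
- The second part is bounded by $1$. The first two derivatives of the Gaussian density in the variance are bounded in $L^1(\{|u|\ge1\})$.

We may therefore differentiate term by term, and (2) gives

$$b_m(t)=\sum_j\omega_j\,2(1-t)^2\,(a_j^m)''(t).\tag{16}$$

Choose $t_0\in[3/4,1)$ with $2(1-t_0)/t_0^2\le\eta$.

**Part 1: $t\le t_0$.** Here $a_j(t)\le a_1(t_0)<1$, so $b_m(t)\le C(\eta)\,m^2a_1(t_0)^{m-2}$. For $m_*(\eta)$ large enough, the sum of these bounds over $m\ge m_*(\eta)$ is at most $\log2$.

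**Part 2: $t>t_0$.** Fix $j$. Put $\pi=1-a_j(t)$, $\ell=\log\pi$ and $\theta=(1-t)/t$. With $F(u)=1-(2\Phi(u)-1)^{2j}$, we have

$$\ell=\tfrac12\log\theta+\psi(\theta)+\text{const},\qquad\psi(\theta)=\log\int F(u)e^{-\theta u^2/2}du.$$

The function $\psi$ is convex. Since $F$ decreases in $|u|$, weighting $\mathcal N(0,1/\theta)$ by $F$ reduces its second moment. Thus $-1/(2\theta)\le\psi'(\theta)\le0$. Using $\theta'=-1/t^2$ and $\theta''=2/t^3$, the time derivatives of $\ell$ satisfy

$$|\ell'|\le\frac1{2t(1-t)},\qquad-\ell''\le\frac1{2(1-t)^2}+\frac1{t^2(1-t)}.$$

Hence $\rho:=2(1-t)^2(\ell')^2$ lies in $[0,1]$, and $-2(1-t)^2\ell''\le1+\eta$.

Define

$$f_1(m)=m\pi(1-\pi)^{m-1},\qquad f_2(m)=m(m-1)\pi^2(1-\pi)^{m-2}.$$

Differentiating $a_j^m=(1-\pi)^m$ twice gives $(a_j^m)''=f_2(m)(\ell')^2-f_1(m)\big(\ell''+(\ell')^2\big)$. Therefore

$$2(1-t)^2(a_j^m)''\le\rho f_2(m)+(1+\eta-\rho)f_1(m).\tag{17}$$

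Each $f\in\{f_1,f_2\}$ satisfies $\sum_{m\ge1}f(m)/m=1$. It is unimodal in $m$, and it is bounded by $2$ because it is once or twice a binomial probability. Its total variation is thus at most $4$.

On the cell $m_r\le m<m_{r+1}$ we have $\sum1/m\ge\eta$. So $f(m_r)$ is at most $\eta^{-1}\sum_{\text{cell}}f(m)/m$ plus the oscillation of $f$ on the cell. Summing over cells,

$$\sum_rf(m_r)\le1/\eta+4.$$

Combining this with (16) and (17),

$$\sum_rb_{m_r}(t)\le(1+\eta)(1/\eta+4)\log2\le(1+9\eta)\frac{\log2}\eta.\qquad\square$$

### A.4 Proofs for Theorem 4.1 and Proposition 4.2

Take $\eta=\varepsilon/10$ and use the construction of Section 4. Asymptotic notation refers to $K\to\infty$ with $\varepsilon$ fixed. We have

$$M=(1+o(1))\frac{\log K}\eta,\qquad k_rm_r=(1-o(1))K\ \text{ uniformly in }r\le M,\qquad d\le n\le D^2d.$$

**Part 1: the event on the inputs.** For small $c$ and large $K_0$, the following three properties hold together with probability at least $1-e^{-\sqrt d}$. None of them involves the labels.

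1. *The conclusion of Theorem 5.2 holds.*
2. *Each block of size $m_r$ is selected by at most $(1+o(1))\,n/(Mk_r)$ inputs.* Addresses are independent and uniform, and $2^q/(Mk_r)\ge K$, so rounding the interval lengths is negligible. A Chernoff bound with relative deviation $1/K$ has failure probability at most $\exp(-d/(CK^4))$ for each of at most $K^2$ blocks.
3. *Any $\lfloor d/K^2\rfloor+1$ inputs are linearly independent.* For a fixed subset this fails with probability at most $2e^{-d/C}$ (Vershynin, 2018, Theorem 4.6.1). There are at most $\exp(Cd\log K/K^2)$ subsets.

**Part 2: the storage units.** Fix any labeling $y$. Let $S_i$ be the block selected by $x_i$, and use the targets $\mathcal A_i=\mathcal A_{S_i,y_i}$.

By (6), the matrix on the left of (4) is diagonal. Each unit belongs to at most one block of each size. By Theorem 6.1, every diagonal entry is therefore at most

$$(1+o(1))\sum_{r\le M}\frac n{Mk_r}\cdot\frac{b_{m_r}(t)}{m_r}\le(1+9\eta+o(1))\frac n{K\log_2K}\le(1-\eta+o(1))\,d,$$

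uniformly in $t$. Thus (4) holds for large $K$, and we take the storage weights from Algorithm 1.

**Part 3: the second layer.** For a block $S$ of size $m$, let $n_S$ be the number of its units with output $-1$. Let $\nu_0,\dots,\nu_1$ be the integers within $\sqrt m\log K$ of $m/2$; they are positive for large $K$. Whenever $n_S$ lies in this window,

$$(-1)^{n_S}=(-1)^{\nu_0}\mathbf 1\{n_S\ge\nu_0\}+2\sum_{\nu=\nu_0+1}^{\nu_1}(-1)^\nu\mathbf 1\{n_S\ge\nu\}.\tag{18}$$

For every value of $n_S$, the right side lies in $\{0,\pm1\}$.

The address interval of $S$ is a disjoint union of at most $2q$ dyadic intervals, each specified by a prefix. For each prefix and each $\nu$, use one threshold unit to test whether

$$n_S-2K\cdot\#\{\text{address bits that disagree with the prefix}\}\ \ge\ \nu.$$

This unit fires exactly when the prefix matches and $n_S\ge\nu$. The total number of such units is at most

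$$\sum_{r\le M}\frac K{m_r}\cdot2q\cdot3\sqrt{m_r}\log K=O(K/\log K),$$

which is at most $K-2$ for large $K$.

Let $F(x)$ be the sum of their indicators with the coefficients in (18). It is a fixed affine function of the second layer, and $|F|\le1$. It equals the parity of the selected block whenever $n_S$ lies in the window.

Consider $Y^i_1$, whose density with respect to $\gamma$ is at most $2$. Its signs on $S_i$ have product $y_i$. By Hoeffding's inequality, the number of negative signs on $S_i$ leaves the window with probability at most $4e^{-2\log^2K}$. Some coordinate has absolute value at most $D^{-5}$ with probability at most $2D^{-4}$. By Theorem 5.2, the error set $\mathcal E=\{i:F(x_i)\ne y_i\}$ satisfies

$$\mathbb E|\mathcal E|\le4nD^{-4}\le\frac d{2K^2}.$$

Hence $|\mathcal E|\le d/K^2$ with probability at least $1/2$.

**Part 4: the repair units.** Suppose $|\mathcal E|\le d/K^2$. By property 3, we can solve for $u_1$ with $u_1\cdot x_i=y_i$ for all $i\in\mathcal E$. Let $u_2$ be a standard Gaussian vector projected onto the orthogonal complement of $\{x_i:i\in\mathcal E\}$. By property 3 again, almost surely $u_2\cdot x_i\ne0$ for all $i\notin\mathcal E$. Rescale $u_2$ so that $|u_2\cdot x_i|>|u_1\cdot x_i|$ for these $i$.

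The function

$$F_{\rm rep}(x)=\operatorname{sgn}\big((u_1+u_2)\cdot x\big)+\operatorname{sgn}\big((u_1-u_2)\cdot x\big)$$

equals $2y_i$ at $x_i$ for $i\in\mathcal E$, and vanishes at the other inputs. The two repair units compute these signs, and two units of the second layer copy them. Since $|F|\le1$, the network $f=\operatorname{sgn}(F+F_{\rm rep})$ fits every label. All steps take time polynomial in $d$, and only the first layer depends on the data. This proves Theorem 4.1. $\square$

**Proof for Proposition 4.2.** By Sauer's lemma, a threshold unit with $p<n$ inputs induces at most $(en/(p+1))^{p+1}$ labelings of $n$ points. Counting layer by layer, $\mathcal T(d,K)$ induces at most

$$\Big(\frac{en}{d+1}\Big)^{K(d+1)}(en)^{(K+1)^2}=2^{(1+o(1))Kd\log_2K}$$

labelings. For large $K$ this is at most $2^{n-\varepsilon Kd}$. $\square$
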